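# The Price of Preserving Directions: Sharp Limits of Radial Tail Repair for Joint Extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial tail repair gives a frozen generator the correct radial tail by moving each extreme sample along its own ray. We ask which joint extremes can be produced in this way, allowing the multiplier to depend on the sample in any manner. For light-tailed generators with a bounded, nondegenerate density, we characterize exactly the attainable limit sets and Ledford–Tawn coefficients. In particular, if the margins have tail index $\alpha$, then $\sum_{j\ne i}(1-\eta_{ij})\le\alpha$ for every $i$, so a coordinate can be independent of at most $2\alpha$ others. For Lipschitz generators in high dimension $d$, every such correction acts on most groups of coordinates like an independent random scale, down to probabilities $e^{-o(\lambda_d)}$. Here $\lambda_d$ equals $d$, $d/\log d$ or $d^{2/\alpha}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$, and all three rates are sharp. Applied to standard diffusion and flow samplers, radial tail repair itself makes all coordinates exceed $t$ together with probability at least of order $(t\log t)^{-\alpha}$, even when its spectral measure is that of independent coordinates. For heavy-tailed generators, we give a modification that needs no further fitting and preserves every joint tail exponent.

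## 1 Introduction

A downpour over one city and the same downpour over a hundred cities are very different risks. In hydrology, insurance and stress testing, the number of components that become extreme together matters as much as the size of each. Environmental extremes are often localized, with joint exceedances polynomially rarer than single ones, and much of multivariate extreme value theory is devoted to this situation (Ledford and Tawn, 1996; Resnick, 2002; Huser and Wadsworth, 2019).

Generators built from Gaussian noise and Lipschitz networks have light tails (Wiese et al., 2019; Jaini et al., 2020). Cherkaoui, Halconruy and Ocello (2026) propose to correct this after training. Their *Radial Tail Repair* (RTR) applies a one-dimensional quantile map to the norm of each large sample and keeps its direction. They prove that, for a multivariate regularly varying (MRV) generator, the result has the tail index of the target and the spectral measure of the generator. In this sense the learned dependence is preserved.

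Keeping a direction, however, means multiplying all coordinates by one factor. The factor that turns one large coordinate into an extreme also inflates the ordinary ones, and the spectral measure need not record this. This leads to the question:

> *Which joint extremes can a correction produce if it may not change directions?*

We answer it for all direction-preserving corrections, including randomized and angle-dependent ones. In fixed dimension, the tail index is a budget for the total amount of asymptotic independence, and this is the only obstruction (Theorem 1). In high dimension, the choice of correction has no effect on most joint exceedances until extremely small probabilities, whose order we determine (Theorem 2). RTR uses none of the budget on standard samplers (Theorem 3), and it can distort joint tails even when the generator has exactly the copula of the target (Proposition 4). For heavy-tailed generators, an asymptotically negligible change of direction removes the distortion (Theorem 5).

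## 2 Related Work

The question connects the tail behavior of generative models with the theory of random scale constructions.

For *generative models*, known limitations mainly concern margins (Wiese et al., 2019; Jaini et al., 2020) and spectral measures (Lafon et al., 2023). Gupta and Deo (2026) show that matching the limiting tail measure is necessary and sufficient for first-order accuracy of joint stress probabilities when the limiting density is positive. The guarantee of Cherkaoui et al. (2026) is also of first order. Under asymptotic independence, the limiting measure gives joint exceedances no mass, so these criteria do not control them.

The closest results concern *random scale constructions* $X=WY$ with $W$ independent of $Y$. If $W$ is regularly varying and $Y$ is lighter, Breiman's (1965) lemma gives asymptotic dependence with an explicit coefficient (Huser et al., 2017; Engelke et al., 2019, Proposition 1). Engelke et al. classify many other combinations of tails, always with an independent scale. Extensions to dependent scales impose conditions on the joint law (e.g., Fougères and Mercadier, 2012). In RTR the scale is a function of $Y$, and we impose no condition on the dependence. Theorem 1 determines how far the classical conclusion can then fail. Theorem 2 shows that in high dimension the classical formula survives arbitrary dependence.

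We describe joint tails through *limit sets* of sample clouds (Davis et al., 1988; Nolde, 2014; Nolde and Wadsworth, 2022). Balkema et al. (2012) showed that a limit set can be altered without altering the first-order heavy-tailed limit, and our modified repair exploits this freedom. The proof of Theorem 2 uses Marton's (1996) idea of applying a transport inequality to a conditioned measure.

## 3 Methodology

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. The generator outputs $Y\sim Q$, which has a density, with radius $R=\|Y\|$ and direction $\Theta=Y/R$. The radial survival functions of the target $P$ and of $Q$ are $S_P$ and $S_Q$. In fixed dimension we assume $S_P(0)=1$ and $S_P(r)\sim c_Pr^{-\alpha}$, with $c_P,\alpha>0$.

### 3.1 Direction-preserving corrections

A **direction-preserving correction** of $Q$ is a random vector $X=WY$, where $W>0$ is any random variable on the same probability space. It is **calibrated** if $\mathbb P(\|X\|>r)=S_P(r)$ for all large $r$.

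The population version of RTR with onset $u$ is
$$
X^{\rm RTR}=T(R)\,\Theta,\qquad T(r)=\begin{cases}r,& r\le u,\\ S_P^{-1}(S_Q(r)),& r>u,\end{cases}
$$
where $S^{-1}(p)=\inf\{r\ge 0:S(r)\le p\}$. It is calibrated because $S_Q(R)$ is uniform.

### 3.2 Measuring joint extremes

We say that $X$ has tail index $a$ if $\mathbb P(\|X\|>r)=r^{-a+o(1)}$. For nonempty $A\subset[d]$, put $m_A(x)=\min_{j\in A}|x_j|$ and define $\eta_A=\eta_A(X)\in[0,1]$ by
$$
\frac1{\eta_A}=\liminf_{t\to\infty}\frac{-\log\mathbb P(m_A(X)>t)}{a\log t}.
$$
When every margin has tail index $a$, these are the Ledford–Tawn coefficients of $(|X_j|)_j$. Independent coordinates give $\eta_A=1/|A|$, and asymptotic dependence gives $\eta_A=1$. The family $(\eta_A)$ is always nonincreasing in $A$, with $\max_j\eta_{\{j\}}=1$. We call any $[0,1]$-valued family with these two properties *admissible*.

A finer description uses the log-magnitudes $\ell(X)=(a\log_+|X_j|)_{j\in[d]}$. A compact set $G\subset[0,1]^d$ is the **limit set** of $X$ if, for all $\varepsilon>0$ and $x\in G$, as $s\to\infty$,
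$$
e^s\,\mathbb P\big(\operatorname{dist}(\ell(X)/s,G)>\varepsilon\big)\to0,\qquad e^s\,\mathbb P\big(\|\ell(X)/s-x\|<\varepsilon\big)\to\infty. \tag{1}
$$
Thus $n$ independent copies of $\ell(X)/\log n$ fill out $G$. We call a compact $G\subset[0,1]^d$ *admissible* if it is star-shaped about $0$ and $\max_{x\in G}\|x\|_\infty=1$. The **spread** of a point is
$$
D(x)=\sum_{j=1}^d\Big(\max_ix_i-x_j\Big).
$$
A large spread describes an extreme in which many coordinates lie far below the largest one.

### 3.3 Capped repair

Write $\tau(r)=T(r)/r$, with $\tau(0)=1$, so that RTR multiplies every coordinate by $\tau(R)$. Let $b(r)=\log(e+r)$. The **capped repair** is
$$
V_j=\tau\big(\min\{R,\ b(R)|Y_j|\}\big)\,Y_j,\qquad X^{\rm cap}=T(R)\,\frac{V}{\|V\|}. \tag{2}
$$
Coordinates within a factor $b(R)$ of the radius are treated as in RTR. Smaller coordinates receive a multiplier suited to their own size. The map needs only the function $T$ that RTR has already fitted.

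## 4 Theoretical results

We first treat all direction-preserving corrections, in fixed and then in growing dimension. We then turn to RTR and its capped version. All proofs are in Appendix B.

### 4.1 Fixed dimension: an exact budget

A *chain from $A$* is a sequence $A=A_0\subset A_1\subset\dots\subset A_{d-|A|}=[d]$ that adds one index at each step.

**Theorem 1 (Attainable joint tails).** *Let $Q$ have a bounded density and finite moments of all orders. Every direction-preserving correction with tail index $\alpha$ satisfies the following.*

*(i) Limit set: if it has a limit set $G$, then $D(x)\le\alpha$ for all $x\in G$.*

*(ii) Coefficients: from every nonempty $A\subset[d]$ there is a chain with*
$$
\sum_k(\eta_A-\eta_{A_k})\le\alpha. \tag{3}
$$

*Conversely, suppose that the density is also bounded away from zero on compact sets. Then every admissible set satisfying (i), and every admissible family satisfying (ii), is attained by a calibrated correction. It can be taken to be a deterministic map equal to the identity on any prescribed ball.*

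The attainable class is therefore the same for all these generators, however they were trained. We make three observations.

1. *Pairs.* Suppose that all margins have tail index $\alpha$. In a chain from $\{i\}$, the set created by adding $j$ contains $\{i,j\}$. Hence
$$
\sum_{j\ne i}\big(1-\eta_{\{i,j\}}\big)\le\alpha\qquad\text{for every }i. \tag{4}
$$
Take $d=150$ and $\alpha=1.7$, as in the synthetic benchmarks of Cherkaoui et al. The average pairwise coefficient then exceeds $0.988$, and each coordinate is independent of at most three others.

2. *Independence.* The family $\eta_A=1/|A|$ is attainable if and only if $\sum_{k=1}^d(1-1/k)\le\alpha$. For $\alpha=1.7$ this means $d\le3$.

3. *Random fields.* The right side of (4) does not depend on $d$. So (4) holds over infinitely many sites for any random multiple of a nondegenerate Gaussian field, provided the product has margins of tail index $\alpha$.

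### 4.2 High dimension: every correction is a scale mixture

Theorem 1 sends the level to infinity with $d$ fixed. We now let both grow, under the following assumption.

**(L)** $Y=F(Z)$, where $Z$ is a standard Gaussian vector of any dimension and $F$ is $L$-Lipschitz. Moreover $\max_j|\mathbb EY_j|\le L$ and $\mathbb E\|Y\|\ge\sqrt d/L$, with $L$ independent of $d$.

Set
$$
\lambda_d=\begin{cases}d,&\alpha<2,\\ d/\log d,&\alpha=2,\\ d^{2/\alpha},&\alpha>2.\end{cases}
$$

**Theorem 2 (Universality and its sharp range).** *Assume (L), let $d\to\infty$, and let $t=t_d\to\infty$. For each $d$, let $X$ be a direction-preserving correction with*
$$
\mathbb P(\|X\|>s\sqrt d)=(1+o(1))\,s^{-\alpha}\quad\text{uniformly in }s\ge\sqrt t. \tag{5}
$$

*(i) Universality: if $\log t=o(\lambda_d)$, then for every fixed $k\ge1$,*
$$
\binom dk^{-1}\sum_{|A|=k}\Big|\,t^\alpha\,\mathbb P(m_A(X)>t)-\mathbb E\big[m_A(\sqrt d\,\Theta)^\alpha\big]\Big|\longrightarrow0. \tag{6}
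$$

*(ii) Sharpness: if $\log t/\lambda_d\to\infty$ and $Q$ is standard Gaussian, then (6) fails, already for $k=1$, for some corrections satisfying (5).*

The factor $\sqrt d$ in (5) only fixes the unit of measurement. The expectation in (6) is Breiman's formula for a radius drawn independently of the direction. It involves the *unconditional* law of $\Theta$, so on most groups of coordinates a repaired extreme looks like a magnified typical sample.

For example, take a standard Gaussian generator and $\alpha=2$. For most pairs $(i,j)$, the probability $\mathbb P(|X_j|>t\mid|X_i|>t)$ is then close to $\mathbb E\min(Z_1^2,Z_2^2)=1-2/\pi$, whatever correction is used.

For $\alpha\ge1$ with $\alpha\neq2$, the rate $\lambda_d$ is the order of the Dvoretzky dimension of $\ell_\alpha^d$ (Figiel et al., 1977). The logarithmic loss at $\alpha=2$ arises because a correction can select different directions at different radii.

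### 4.3 Radial tail repair uses none of the budget

The next assumption describes standard samplers in fixed dimension.

**(G)** $\mathbb Ee^{cR^2}<\infty$ for some $c>0$. Moreover $Q$ has a positive density $q$ such that, for some $K$, we have $q(y')\ge q(y)/K$ whenever $\|y'-y\|\le1/(1+\|y\|)$.

By Lemma 3 below, (G) holds for the following samplers started from Gaussian noise:

- finite-time flows of uniformly Lipschitz velocity fields;
- DDPM with Lipschitz networks and any finite number of steps, if the last step adds noise;
- DDIM, and DDPM with a noiseless last step, if each noiseless update $y\mapsto ay+h\,s(y)$ satisfies $|h|\operatorname{Lip}(s)<|a|$.

No assumption is made on the accuracy of the network.

**Theorem 3 (Spurious joint extremes).**

*(i) Under (G), there is $c>0$ such that, for all large $t$,*
$$
\mathbb P\big(|X_j^{\rm RTR}|>t\text{ for all }j\in[d]\big)\ge c\,(t\log t)^{-\alpha}.
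$$
*In particular, $\eta_A(X^{\rm RTR})=1$ for every $A$.*

*(ii) This order is attained. Let $Y=Z\|Z\|_2/\|Z\|_1$ with $Z\sim N(0,I_d)$. Then (G) holds, $X^{\rm RTR}$ is MRV with spectral measure uniform on $\{\pm e_j\}$, and $\mathbb P(m_A(X^{\rm RTR})>t)\asymp(t\log t)^{-\alpha}$ whenever $|A|\ge2$.*

In (ii), let the target have independent Student coordinates with $\alpha$ degrees of freedom. The repaired law has the correct radial tail and the correct spectral measure, so its coordinate and maximum tails are asymptotically correct as well. Yet all coordinates exceed $t$ together with probability of order $(t\log t)^{-\alpha}$, instead of $t^{-d\alpha}$.

The effect persists under the MRV hypotheses of Cherkaoui et al., even for a generator with the correct copula.

**Proposition 4 (Phase transition).** *Let $P$ and $Q$ have independent Pareto coordinates on $[1,\infty)$, with indices $\alpha<\alpha_Q$, and put $\beta=\alpha_Q/\alpha$. For $|A|=k\ge2$,*
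$$
\mathbb P(m_A(X^{\rm RTR})>t)\asymp\begin{cases}t^{-k\alpha},&\beta<k/(k-1),\\ t^{-k\alpha}\log t,&\beta=k/(k-1),\\ t^{-\alpha\beta/(\beta-1)},&\beta>k/(k-1).\end{cases}
$$
*Hence $\eta_A(X^{\rm RTR})=\max\{1/k,\ 1-\alpha/\alpha_Q\}$.*

Pairs thus acquire the wrong exponent once $\alpha_Q>2\alpha$, and any mismatch of indices affects sufficiently large groups.

### 4.4 The capped repair preserves joint tail exponents

**Theorem 5 (Capped repair).** *Let $Q$ be MRV with index $\alpha_Q$ and spectral measure $H_Q$. Let $T$ be nondecreasing, equal to the identity on $[0,u]$ with $u>0$, and regularly varying with index $\beta>0$. Then (2) has the following properties.*

*(i) Bulk and radius: $X^{\rm cap}=Y$ if $R\le u$, and $\|X^{\rm cap}\|=T(R)$ always.*

*(ii) Spectral measure: the direction of $X^{\rm cap}$ is within $2\sqrt d/b(R)$ of $\Theta$, and $X^{\rm cap}$ is MRV with index $\alpha_Q/\beta$ and spectral measure $H_Q$.*

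*(iii) Joint tails: $\eta_A(X^{\rm cap})=\eta_A(Y)$ for every $A$. If $Y$ has a limit set, $X^{\rm cap}$ has the same one.*

If $\alpha_Q>\alpha$, choosing $T(r)=\max\{r,S_P^{-1}(S_Q(r))\}$ for $r>u$ gives exactly the target's radial tail. In the setting of Proposition 4, the capped repair then restores $\eta_A=1/|A|$ for every $A$. The fitted, gated map of Cherkaoui et al. is also nondecreasing and eventually a power function. So (iii) holds for it whatever the errors of the Hill estimates.

## 5 Discussion

**First-order diagnostics can miss the effect.** In the example following Theorem 3, the coordinate, radial and maximum-event tail probabilities are all asymptotically correct. Detecting the error requires a joint statistic, such as the second largest coordinate.

**Scale mixtures are the favorable case.** An isotropic stable law is a Gaussian vector times an independent heavy-tailed scale. For such targets Theorem 2 is a positive result: in its range, it suffices for the generator to get typical directions right.

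**The cap needs a heavy-tailed generator.** No analogue of Theorem 5 can hold for all light-tailed generators. The standard Gaussian has uniform extreme directions and independent coordinates, whereas an MRV law with uniform spectral measure has $\eta_A=1$. A correction must give up one of the two features. RTR keeps the directions, and coordinatewise quantile maps keep the copula.

**Scope.** The results are asymptotic, and we report no experiments. The constants in Theorems 1 and 3 deteriorate as the generator approaches a singular law, and Theorem 2 needs a dimension-free Lipschitz constant. The capped repair preserves the generator's joint exponents, but cannot correct them if they were learned wrongly.

## 6 Conclusion

We asked which joint extremes remain available when a tail correction keeps directions fixed. For light-tailed generators, the answer is an exact budget in fixed dimension and scale-mixture behavior, over a sharp range of probabilities, in high dimension. **A direction-preserving correction of such a generator can set the size of extremes freely, but can localize them only within a budget equal to the tail index.**

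---

# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $m_A(x)$, $\eta_A$ | Smallest absolute coordinate in $A$, and its tail coefficient |
| $\ell(X)$, $G$, $D$ | Log-magnitudes, limit set and spread |
| $\min_Ax$ | $\min_{j\in A}x_j$ |
| $\Delta(y)$ | $\sum_j\log(\lVert y\rVert_\infty/\lvert y_j\rvert)$, a function of the direction of $y$ |
| $c$, $C$, $\asymp$ | Positive constants that may change from line to line, and equality up to such constants |

In Section B.4 constants do not depend on $d$. Elsewhere they may.

## B Theoretical analysis

### B.1 Background

A vector $X$ is MRV with index $a$ and spectral measure $H$ if and only if two conditions hold: $\mathbb P(\|X\|>r)$ is regularly varying with index $-a$, and the law of $X/\|X\|$ given $\|X\|>r$ converges weakly to $H$.

We use two facts about a standard Gaussian vector $Z$ with law $\gamma$.

- *Concentration.* If $f$ is real-valued and $L$-Lipschitz, then $\mathbb P(f(Z)-\mathbb Ef(Z)>s)\le e^{-s^2/(2L^2)}$.
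- *Transport inequality* (Talagrand, 1996). Every law $\nu$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

### B.2 Technical lemmas

Lemma 1 bounds the spread of a direction, and Lemma 2 handles computations on the logarithmic scale. Lemma 3 verifies (G). Lemma 4 shows that under (G) a large radius does not make any coordinate small.

**Lemma 1 (Spread of a direction).** *If $Q$ has a bounded density and finite moments of all orders, then $\mathbb Ee^{\lambda\Delta(Y)}<\infty$ for every $\lambda\in(0,1)$.*

*Proof.* Fix $\mu\in(\lambda,1)$. Let $E_0=\{\|Y\|_\infty\le1\}$ and $E_n=\{2^{n-1}<\|Y\|_\infty\le2^n\}$ for $n\ge1$. Since the density is bounded,
$$
\mathbb E[e^{\mu\Delta(Y)};E_n]\le C\,2^{nd\mu}\Big(\int_{-2^n}^{2^n}|s|^{-\mu}\,ds\Big)^d\le C2^{nd}.
$$
Hölder's inequality gives $\mathbb E[e^{\lambda\Delta(Y)};E_n]\le C2^{nd\lambda/\mu}\,\mathbb P(E_n)^{1-\lambda/\mu}$. This is summable because $\mathbb P(E_n)=O(2^{-np})$ for every $p$. ∎

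**Lemma 2 (Logarithmic scale).**

*(a) Suppose that (1) holds, and let $f(x)$ be $\max_jx_j$ or $\min_Ax$. Then $-s^{-1}\log\mathbb P(f(\ell(X))>s)\to1/\max_Gf$. In particular $\eta_A=\max_{x\in G}\min_Ax$, as in Nolde (2014).*

*(b) Let $X$ and $X'$ each have a tail index, used in the definition of its own $\ell$. Suppose that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with*
$$
\|\ell(X)-\ell(X')\|_\infty\le\varepsilon\|\ell(X')\|_\infty+C_\varepsilon\quad\text{almost surely}.
$$
*Then $X$ and $X'$ have the same coefficients $\eta_A$, and a limit set of $X'$ is a limit set of $X$.*

*Proof.* (a) Put $f_G=\max_Gf$. The function $f$ is Lipschitz and positively homogeneous. So (1) gives, for every $\varepsilon>0$ and all large $s$,
$$
\mathbb P\big(f(\ell(X))>(f_G+\varepsilon)s\big)\le e^{-s}\le\mathbb P\big(f(\ell(X))>(f_G-\varepsilon)s\big).
$$

(b) Fix $M>1$. Outside an event of probability $e^{-Ms+o(s)}$ we have $\|\ell(X')\|_\infty\le Ms$, and there $\ell(X)-\ell(X')=o(s)$ uniformly. This transfers (1) from $X'$ to $X$. Since $1/\eta_A=\liminf -s^{-1}\log\mathbb P(\min_A\ell>s)$, it also shows that $\min\{1/\eta_A,M\}$ is the same for both vectors. Let $M\to\infty$. ∎

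**Lemma 3 (Standard samplers).** *Condition (G) holds for $Y=Y_0+\sigma Z$ if $\sigma>0$, $Z\sim N(0,I_d)$ is independent of $Y_0$, and $\mathbb Ee^{c\|Y_0\|^2}<\infty$ for some $c>0$. It is preserved by bi-Lipschitz bijections of $\mathbb R^d$.*

*Proof.* The moment condition is clear in both cases. For the first claim we bound the score as in Polyanskiy and Wu (2016). We have $\sigma^2\nabla\log q(y)=\mathbb E[Y_0-y\mid Y=y]$. If $M$ is a median of $\|Y_0\|$, then
$$
\mathbb E\big[e^{\|y-Y_0\|^2/(2\sigma^2)}\,\big|\,Y=y\big]=\frac{(2\pi\sigma^2)^{-d/2}}{q(y)}\le2e^{(\|y\|+M)^2/(2\sigma^2)}.
$$
Jensen's inequality yields $\|\nabla\log q(y)\|\le C(1+\|y\|)$, which implies (G).

If $F$ is a bi-Lipschitz bijection, then $F(Y)$ has a density $q(F^{-1}y)J(y)$, with $J$ between two positive constants. Also $1+\|F^{-1}y\|\asymp1+\|y\|$. So if $\|y'-y\|\le1/(1+\|y\|)$, the segment from $F^{-1}y$ to $F^{-1}y'$ splits into a bounded number of steps to which (G) applies. ∎

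This covers the samplers listed in Section 4.3. For DDPM, the mean $Y_0$ of the last noisy step is a Lipschitz function of finitely many Gaussian vectors, so it has the required moment. Lipschitz flows and the stated noiseless updates are bi-Lipschitz bijections.

**Lemma 4 (No small coordinates).** *Assume (G) and put $r(p)=S_Q^{-1}(p)$. There is $c>0$ such that, for all small $p$,*
$$
\mathbb P\Big(\min_j|\Theta_j|\ge\frac{c}{\log(1/p)}\ \Big|\ R>r(p)\Big)\ge\frac12.
$$

*Proof.* Fix $j$ and the vector $w$ of the other coordinates, and put $h=1/(3(2+\|w\|))$. Let $y$ and $y'$ share the coordinates $w$, with $|y_j|\le h$ and $y'_j\in[h,2h]$. Then $\|y'\|\ge\|y\|$ and $\|y'-y\|\le3h\le1/(1+\|y\|)$. Hence
$$
q(y)\mathbf 1_{\{\|y\|>r\}}\le K\,q(y')\mathbf 1_{\{\|y'\|>r\}}.
$$
For $\delta\le1$, integrate over $|y_j|\le\delta h$, average over $y_j'\in[h,2h]$, and integrate over $w$. Since $\|w\|\le\|y\|$, this gives
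$$
\mathbb P\Big(|Y_j|\le\frac{\delta}{3(2+R)},\ R>r\Big)\le2K\delta\,S_Q(r).
$$

Take $\delta=1/(8Kd)$ and condition on $R>r(p)$. With probability at least $3/4$, every $|Y_j|$ exceeds $\delta/(3(2+R))$. With probability $3/4$ we have $R\le r(p/4)$, and $r(p/4)^2\le C\log(1/p)$ by the moment condition. On the intersection of these events, $|\Theta_j|=|Y_j|/R\ge c/\log(1/p)$ for all $j$. ∎

### B.3 Proof of Theorem 1

**Necessity of (i).** The positive part is nondecreasing and $1$-Lipschitz, and $\Delta$ depends only on the direction. Therefore
$$
D(\ell(X))\le\alpha\Delta(X)=\alpha\Delta(Y).
$$
By Lemma 1 and Markov's inequality, for every $\varepsilon>0$,
$$
e^s\,\mathbb P\big(D(\ell(X)/s)>\alpha+\varepsilon\big)\to0. \tag{7}
$$
Since $D$ is continuous, a point $x\in G$ with $D(x)>\alpha$ would contradict the second part of (1).

**Necessity of (ii).** If $\eta_A=0$, every chain works. Otherwise fix $0<\varepsilon<\eta_A$. By the definition of the coefficients,
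$$
e^s\,\mathbb P\big(\min\nolimits_A\ell(X)>(\eta_A-\varepsilon)s\big)\to\infty
$$
along some sequence $s\to\infty$, whereas $e^s\,\mathbb P(\min_B\ell(X)>(\eta_B+\varepsilon)s)\to0$ for every nonempty $B$. Together with (7), this shows that some value $x$ of $\ell(X)/s$ satisfies
$$
\min\nolimits_Ax>\eta_A-\varepsilon,\qquad\min\nolimits_Bx\le\eta_B+\varepsilon\ \text{ for all }B,\qquad D(x)\le\alpha+\varepsilon.
$$
List the indices outside $A$ as $j_1,j_2,\dots$ in decreasing order of $x_j$, and let $A_k=A\cup\{j_1,\dots,j_k\}$. Then $\min_{A_k}x=\min\{\min_Ax,\,x_{j_k}\}$, so
$$
\max_ix_i-x_{j_k}\ \ge\ \min\nolimits_Ax-\min\nolimits_{A_k}x\ \ge\ \eta_A-\eta_{A_k}-2\varepsilon.
$$
Summing gives (3) with $\alpha+(2d+1)\varepsilon$ in place of $\alpha$. There are finitely many chains, so we may let $\varepsilon\to0$.

**Attaining a limit set.** Let $G$ be admissible with $D\le\alpha$ on $G$, and let the prescribed ball lie in $\{\|y\|\le u\}$ with $u\ge1$. Take a sequence $(z^k)_{k\ge0}$ dense in $G$. For $n\ge1$, set $x^n=z^k$ when $n$ is an odd multiple of $2^k$, so that each $z^k$ recurs with bounded gaps. Let $h_n=\max_jx^n_j$, attained at the index $i_n$.

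Choose disjoint intervals $I_n\subset(u,u+1)$ of lengths
$$
|I_n|=\frac1{2n^2}\exp\big(-n(1-D(x^n)/\alpha)\big).
$$
This is possible because $D(x^n)\le\alpha$, so the lengths sum to less than $1$. Put $\delta_{n,j}=e^{-n(h_n-x_j^n)/\alpha}\le1$ and
$$
\mathcal C_n=\{y:\ y_{i_n}\in I_n,\ \ \delta_{n,j}/2\le y_j\le\delta_{n,j}\text{ for }j\ne i_n\}.
$$
These boxes are disjoint, since $\|y\|_\infty\in I_n$ on $\mathcal C_n$. They lie in a fixed compact set and have volume $2^{-d}n^{-2}e^{-n}$. Hence $Q(\mathcal C_n)\asymp n^{-2}e^{-n}$.

Define $X'=e^{nh_n/\alpha}Y$ if $Y\in\mathcal C_n$, and $X'=Y$ outside the boxes. Computing $\ell$ with $a=\alpha$, we have
$$
\ell(X')=nx^n+O(1)\quad\text{on }\{Y\in\mathcal C_n\},\text{ uniformly in }n.
$$

We check the first part of (1). Fix $\varepsilon'>0$.

- Outside the boxes, $\|\ell(X')\|>\varepsilon's$ has probability $o(e^{-s})$ by the moment assumption. Recall that $0\in G$.
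- On boxes with $n\le(1+\varepsilon')s$, the point $\ell(X')/s$ is within $\varepsilon'\sqrt d+o(1)$ of $G$, because $G$ is star-shaped.
- The remaining boxes have total probability $O(e^{-(1+\varepsilon')s})$.

For the second part, take $z^k$ within $\varepsilon'$ of $x\in G$, and take $n=(1-\varepsilon')s+O(1)$ with $x^n=z^k$. On this box $\ell(X')/s=(1-\varepsilon')z^k+o(1)$, and $e^sQ(\mathcal C_n)\to\infty$. Since $\varepsilon'$ is arbitrary, (1) holds. By Lemma 2(a), $X'$ does have tail index $\alpha$.

It remains to calibrate. The vector $X'$ has a density, so we may apply RTR to it with onset $u$. The resulting $X$ is calibrated, has direction $\Theta$, and equals $Y$ when $R\le u$. The radial map used satisfies $T(r)=r^{1+o(1)}$, because both radial laws have tail index $\alpha$. By Lemma 2(b), $X$ has limit set $G$.

**Attaining a family of coefficients.** Let $(\eta_A)$ be admissible and satisfy (ii). For each $A$, take a chain as in (3). Define $x^A_j=\eta_A$ for $j\in A$, and $x_j^A=\eta_{A_k}$ if $j$ is added at step $k$. Then $D(x^A)\le\alpha$. The union $G$ of the segments $[0,x^A]$ is therefore admissible and satisfies (i), so it is attained.

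Given a nonempty $B$, let $k$ be the least index with $B\subset A_k$. Then $\min_Bx^A=\eta_{A_k}\le\eta_B$, with equality when $A=B$. Hence $\max_{x\in G}\min_Bx=\eta_B$, and Lemma 2(a) concludes. ∎

### B.4 Proof of Theorem 2

**Reduction to a Lipschitz direction.** Put $\mu=\mathbb E\|Y\|$ and
$$
U=\frac{\sqrt d\,Y}{\max\{\|Y\|,\mu/2\}}.
$$
This is $2\sqrt d/\mu$ times the projection of $Y$ onto a ball, so $U$ is a $2L^2$-Lipschitz function of $Z$. Also $|U_j|\le2L|Y_j|$, so concentration gives
$$
\mathbb P(|U_j|>z)\le2e^{-z^2/K_0} \tag{8}
$$
with $K_0$ depending only on $L$. Moreover $\mathbb P(U\ne\sqrt d\,\Theta)\le e^{-d/(8L^4)}$. Under the hypothesis of (i), this is both $o(t^{-\alpha})$ and $o(d^{-\alpha/2})$.

Let $\zeta=t\sqrt d/\|X\|$, so that $m_A(X)>t$ means $m_A(\sqrt d\,\Theta)>\zeta$. It is thus enough to compare $t^\alpha\mathbb P(m_A(U)>\zeta)$ with $\mathbb E[m_A(U)^\alpha]$. By (5),
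$$
\mathbb P(\zeta<z)=(1+o(1))\,z^\alpha t^{-\alpha}\quad\text{uniformly in }0<z\le\sqrt t.
$$

**Slicing the radius.** Fix $\varepsilon\in(0,1/2)$ and put $z_n=\varepsilon(1+\varepsilon)^n$. Let $N$ be the first index with $z_N^2\ge2K_0\alpha\log t$. The event $\{\zeta<z_0\}$ contributes at most $\varepsilon^\alpha+o(1)$ to $t^\alpha\mathbb P(m_A(U)>\zeta)$. By (8), the event $\{\zeta\ge z_N\}$ contributes at most $2t^{-\alpha}$.

For $0\le n<N$, let $E_n=\{z_n\le\zeta<z_{n+1}\}$ and $w_n=z_{n+1}^\alpha-z_n^\alpha$. Uniformly in $n$,
$$
\mathbb P(E_n)=(1+o(1))\,w_nt^{-\alpha}.
$$

**Coupling each slice with a typical sample.** The law of $Z$ given $E_n$ has density at most $1/\mathbb P(E_n)$ with respect to $\gamma$. Its relative entropy is therefore at most $C_\varepsilon\log t$. This is the only information about the correction that we use. By the transport inequality, there is a pair $(U^n,U')$, with $U^n$ distributed as $U$ given $E_n$ and $U'$ distributed as $U$, such that
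$$
\mathbb E\|U^n-U'\|^2\le C_\varepsilon\log t.
$$
Put $e_{n,A}=\mathbb P(\max_{j\in A}|U_j^n-U'_j|>\varepsilon z_n)$. Since $z_{n+1}+\varepsilon z_n\le z_{n+2}$,
$$
\mathbb P(m_A(U)>z_{n+2})-e_{n,A}\ \le\ \mathbb P(m_A(U)>\zeta\mid E_n)\ \le\ \mathbb P(m_A(U)>(1-\varepsilon)z_n)+e_{n,A}. \tag{9}
$$

Each index belongs to a fraction $k/d$ of the sets $A$. By a union bound and Markov's inequality,
$$
\binom dk^{-1}\sum_{|A|=k}\ \sum_{n<N}w_ne_{n,A}\ \le\ C_\varepsilon\,\frac{k\log t}{d}\sum_{n<N}z_n^{\alpha-2}. \tag{10}
$$
For fixed $\varepsilon$, the last sum is $O(1)$ if $\alpha<2$, $O(\log\log t)$ if $\alpha=2$, and $O((\log t)^{\alpha/2-1})$ if $\alpha>2$. In each case (10) tends to $0$ when $\log t=o(\lambda_d)$.

**Conclusion of (i).** For every $m\ge0$, telescoping gives
$$
\sum_{n<N}w_n\mathbf 1_{\{m>(1-\varepsilon)z_n\}}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^\alpha m^\alpha,\qquad\sum_{n<N}w_n\mathbf 1_{\{m>z_{n+2}\}}\ge\min\Big\{\frac{m}{(1+\varepsilon)^2},z_N\Big\}^\alpha-\varepsilon^\alpha.
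$$
By (8), the variables $m_A(U)^\alpha$ are uniformly integrable over all $A$ and $d$, and $z_N\to\infty$. Multiply (9) by $t^\alpha\mathbb P(E_n)$, sum over $n$, and use (10). The upper limit of the left side of (6) is then at most $C(\varepsilon+\varepsilon^\alpha)$. Let $\varepsilon\to0$.

**Setting for (ii).** Now $U=\sqrt d\,\Theta$ is uniform on the sphere of radius $\sqrt d$, with law $\sigma$. We take $\|X\|/\sqrt d$ exactly Pareto$(\alpha)$ on $[1,\infty)$. Since $\mathbb E|U_1|^\alpha$ tends to a positive finite limit, it suffices to make
$$
\Gamma=\frac{t^\alpha}{d}\sum_{j=1}^d\mathbb P(|U_j|>\zeta)
$$
tend to $0$ or to $\infty$.

Only the event $\{\zeta<\sqrt d\}$ contributes to $\Gamma$. Its probability is $p=(\sqrt d/t)^\alpha$, and $\log(1/p)\sim\alpha\log t$. On this event we may prescribe any conditional laws of $U$ given $\zeta$ whose densities with respect to $\sigma$ are at most $1/p$. Indeed, the mass so used is dominated by $\sigma$, and the remainder can be assigned to $\{\zeta\ge\sqrt d\}$. Multiplying $\Theta$ by an independent $\chi_d$ variable then gives a standard Gaussian $Y$ of which $X$ is a correction.

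*Case $\alpha<2$.* Put $\rho=3p^{1/d}$, which tends to $0$. The unit sphere is covered by at most $(3/\rho)^d$ caps of radius $\rho$, so the cap $\{\|\Theta-e_1\|\le\rho\}$ has probability at least $p$. On $\{\zeta<\sqrt d\}$, draw $\Theta$ uniformly from this cap, independently of $\zeta$. Jensen's inequality, applied to the coordinates $j\ge2$, gives
$$
\Gamma=\mathbb E\Big[\frac1d\sum_j|U_j|^\alpha\ \Big|\ \zeta<\sqrt d\Big]\le d^{\alpha/2-1}+\rho^\alpha\to0.
$$

*Case $\alpha\ge2$.* Choose $\omega=\omega_d$ with $\omega/\lambda_d\to\infty$ and $\omega=o(\min\{\log t,d\})$. For each power of two $z\in[1,\sqrt\omega]$, put $k_z=\lfloor\omega/z^2\rfloor$ and
$$
B_z=\{|U_j|>2z\text{ for all }j\le k_z\}.
$$
Represent $U$ as $\sqrt d\,Z/\|Z\|$. Suppose that $Z_j\in[5z,6z]$ for all $j\le k_z$ and that $\sum_{j>k_z}Z_j^2\le2d$. For large $d$ we then have $\|Z\|^2\le36\omega+2d\le4d$, so $B_z$ occurs. Hence $\sigma(B_z)\ge\frac12e^{-19\omega}\ge p$.

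Given $\zeta\in[z,2z)$, draw $U$ from $\sigma(\cdot\mid B_z)$. For other values $\zeta<\sqrt d$, draw it from $\sigma$. Since $k_z\ge\omega/(2z^2)$,
$$
\Gamma\ge\sum_z(2^\alpha-1)z^\alpha\,\frac{k_z}{d}\ge\frac{c\,\omega}{d}\sum_zz^{\alpha-2}.
$$
This is at least $c\,\omega\log\omega/d$ if $\alpha=2$, and at least $c\,\omega^{\alpha/2}/d$ if $\alpha>2$. Both bounds tend to infinity. ∎

### B.5 Proof of Theorem 3

Write $X=X^{\rm RTR}$.

**(i) Lower bound.** For small $p$, the event $\{R>r(p)\}$ has probability $p$, and on it $\|X\|\ge S_P^{-1}(p)\ge cp^{-1/\alpha}$. Lemma 4 gives
$$
\mathbb P\Big(m_{[d]}(X)>\frac{c\,p^{-1/\alpha}}{\log(1/p)}\Big)\ge\frac p2.
$$
Take $p=c'(t\log t)^{-\alpha}$ with $c'$ small enough.

**(ii) Matching example.** The map $z\mapsto z\|z\|_2/\|z\|_1$ has inverse $y\mapsto y\|y\|_1/\|y\|_2$. Both are positively homogeneous and Lipschitz on the unit sphere, hence Lipschitz. So (G) holds by Lemma 3.

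The direction $\Theta$ is uniform, and $R^2=\xi/(1+J)$, where $\xi\sim\chi^2_d$ is independent of $\Theta$ and
$$
J=\|\Theta\|_1^2-1=2\sum_{i<j}|\Theta_i\Theta_j|\in[0,d-1].
$$
The variable $J$ is comparable to the second largest $|\Theta_j|$, and hence to the distance from $\Theta$ to $\{\pm e_j\}$. Thus $\mathbb P(J\le v)\asymp v^{d-1}$ for $0<v\le d$. It follows that $\mathbb Ee^{-xJ}\asymp x^{-(d-1)}$ for $x\ge1/4$.

Since $\mathbb P(\xi>x)\asymp x^{d/2-1}e^{-x/2}$ for $x\ge1$, we have, for $r\ge1$,
$$
\mathbb P(R>r\mid\Theta)\asymp\mathbb P(\xi>r^2)\,e^{-r^2J/2}.
$$
Consequently
$$
\mathbb P(r^2J>s\mid R>r)\le Ce^{-s/4}\,\frac{\mathbb Ee^{-r^2J/4}}{\mathbb Ee^{-r^2J/2}}\le Ce^{-s/4}. \tag{11}
$$

For large $v$, we have $\{\|X\|>v\}=\{R>r_v\}$ with $r_v=S_Q^{-1}(S_P(v))$. Also $r_v^2\ge c\log v$, because $S_Q(r)\ge e^{-Cr^2}$ for $r\ge1$. By (11) and symmetry, the law of $\Theta$ given $\|X\|>v$ converges to the uniform law on $\{\pm e_j\}$. So $X$ is MRV with this spectral measure.

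If $|A|\ge2$ and $m_A(X)>t$, then $\|X\|>t$ and $J\ge ct/\|X\|$. Split according to $2^nt<\|X\|\le2^{n+1}t$ and apply (11):
$$
\mathbb P(m_A(X)>t)\le C\sum_{n\ge0}(2^nt)^{-\alpha}e^{-c2^{-n}\log t}=C(t\log t)^{-\alpha}\sum_{n\ge0}x_n^\alpha e^{-cx_n},
$$
where $x_n=2^{-n}\log t$. The last sum is bounded uniformly in $t$. The matching lower bound is (i). ∎

### B.6 Proof of Proposition 4

Here $T(R)\asymp R^\beta$, so $X_j^{\rm RTR}\asymp M^{\beta-1}Y_j$ with $M=\max_iY_i$. The claimed orders are unchanged when $t$ is multiplied by a constant. It thus suffices to estimate $g(t)=\mathbb P(M^{\beta-1}m_A(Y)>t)$. Put
$$
I(v)=\int_v^\infty x^{-\alpha_Q-1}\min\{1,x^{\beta-1}/t\}^{(k-1)\alpha_Q}\,dx.
$$

On the event defining $g$, the maximum takes a value $x>t^{1/\beta}$, and at least $k-1$ other coordinates exceed $tx^{1-\beta}$. A union bound over the position of the maximum gives $g(t)\le C\,I(t^{1/\beta})$.

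Conversely, fix $i\in A$ and condition on $Y_i=x\ge(2t)^{1/\beta}$. For large $t$ we have $\max\{1,tx^{1-\beta}\}\le x/2$. Each other coordinate of $A$ therefore lies in $(tx^{1-\beta},x]$ with probability at least $c\min\{1,x^{\beta-1}/t\}^{\alpha_Q}$. Each coordinate outside $A$ is at most $x$ with probability at least $c$. Hence $g(t)\ge c\,I((2t)^{1/\beta})$.

The part of either integral above $x_*=t^{1/(\beta-1)}$ has order $t^{-\alpha\beta/(\beta-1)}$. Below $x_*$, the integrand is
$$
t^{-(k-1)\alpha_Q}\,x^{\alpha_Q\theta-1},\qquad\theta=(k-1)(\beta-1)-1.
$$
If $\theta<0$, the lower endpoint dominates and gives $t^{-k\alpha}$. If $\theta=0$, the integral has order $t^{-k\alpha}\log t$. If $\theta>0$, the endpoint $x_*$ dominates and gives $t^{-\alpha\beta/(\beta-1)}$. ∎

### B.7 Proof of Theorem 5

**(i)** Since $\tau>0$, we have $V\ne0$, and $\|X^{\rm cap}\|=T(R)$ by construction. If $R\le u$, every multiplier in (2) equals $1$.

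**(ii)** Write $b=b(R)\ge1$. There are two kinds of coordinates.

- If $b|Y_j|\ge R$, then $V_j=T(R)\Theta_j$, and $T(R)/b\le|V_j|\le T(R)$.
- If $b|Y_j|<R$, then $|V_j|=T(b|Y_j|)/b$. In this case $V_j$ and $T(R)\Theta_j$ have the same sign, and both are at most $T(R)/b$ in absolute value.

Therefore
$$
\|V-T(R)\Theta\|\le\sqrt d\,T(R)/b. \tag{12}
$$
The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ gives the bound on the direction.

Since $T$ is monotone, $\{T(R)>v\}=\{R>r_v\}$ up to a null set, where $r_v$ is a generalized inverse of $T$ and is regularly varying with index $1/\beta$. So the radial tail $S_Q(r_v)$ is regularly varying with index $-\alpha_Q/\beta$. Given $R>r_v$, the law of $\Theta$ converges to $H_Q$, and the change of direction is at most $2\sqrt d/b(r_v)\to0$. This proves (ii).

**(iii)** For both kinds of coordinates, monotonicity of $T$ gives
$$
T(|Y_j|)/b\ \le\ |V_j|\ \le\ T(b|Y_j|).
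$$
As $R\to\infty$, we have $\log b=o(\log R)$, and $\|V\|/T(R)\to1$ by (12). Also $\log T(r)\sim\beta\log r$ as $r\to\infty$, and $X^{\rm cap}$ is bounded when $R$ is bounded. So for every $\varepsilon>0$ there is $C_\varepsilon$ with
$$
\big|\log_+|X_j^{\rm cap}|-\beta\log_+|Y_j|\big|\le\varepsilon\log_+R+C_\varepsilon\qquad\text{for all }j.
$$
Multiplying by $\alpha_Q/\beta$, the tail index of $X^{\rm cap}$, gives the hypothesis of Lemma 2(b) with $X'=Y$. This proves (iii). ∎
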